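\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.55cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oH}{\overline{H}}

\begin{document}

\title{Exact Limits of Time-Uniform Trajectory Approximation for Random Dynamical Systems with Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest error with which a recurrent neural network can follow a randomly driven system for all time is determined. The networks have rectified linear activations and are otherwise unrestricted: size, depth and real weights are arbitrary, arithmetic is exact, and no stability is assumed. A dissipative, piecewise smooth system with non-degenerate additive inputs can be approximated to every accuracy if and only if it synchronises modulo its largest piecewise affine quotient. For continuously differentiable systems, the optimal error equals that of the best predictor of the stationary state from the past inputs. The same formula is proved for controllable, locally invertible, analytic systems on manifolds with zero first Betti number. For example, random planar rotations can be composed for all time, while for spatial rotations no network does better in the long run than a constant.
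\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) that receives the same inputs as a dynamical system can reproduce its trajectory on any finite interval, under weak conditions \cite{SZ}. Results on infinite intervals typically ask the system to forget its past. They cover fading memory filters \cite{BC,GrO,Echo}, stable differential equations \cite{HR}, and $p$-integrable functionals of a stochastic input history \cite{GO}.

Bishop \cite{Bishop} poses the problem for random dynamical systems on non-compact domains, with unbounded inputs and rectified linear (ReLU) networks. The sufficient conditions stated there are stationarity and exponential contraction on average. That article also suggests that such contraction is necessary, and asks how feedback that recurses on the state compares with feedback that memorises inputs. Its counterexamples show that particular networks fail. They leave open which systems can be followed by \emph{some} network.

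The converse theorems known to us restrict the networks. Exponentially decaying memory is necessary for approximation by suitably stable linear RNNs \cite{LHEL}. It is also necessary for certain nonlinear RNNs, if the weights are uniformly bounded, the memory decays uniformly, and the approximation survives perturbation of the weights \cite{WLL}.

Without such restrictions the question is of a different kind. A finite network with real weights can store an infinite amount of information \cite{SS}, and a fixed ReLU recurrence can converge to any continuous function of its input \cite{AHB,HPY}. So one cannot argue that a fixed error is committed at every step. A network can also be chaotic, and then it follows one chaotic system, namely itself, without error. So one cannot argue from sensitivity alone.

In this article we find the \textbf{optimal time-uniform error over all ReLU networks}. For $X_t=b(X_{t-1})+U_t$, Theorem \ref{main} says that a network can retain the part of the state that evolves by an exactly piecewise affine law. About the rest, it eventually knows no more than can be inferred from that part and from the inputs. This gives a formula for the optimal error, and a necessary and sufficient condition for it to vanish. Nothing is assumed about Lyapunov exponents or the joint motion of two trajectories. Theorem \ref{analytic} treats analytic systems in which any number of inputs enter nonlinearly.

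The upper bound adapts the finite-window approximation of \cite{GO} and the input storage of \cite[Appendix B]{Bishop}. Our contribution is the matching lower bound. A ReLU network has a finite-dimensional state and finitely many affine pieces, so over a long window some input perturbations leave its state exactly unchanged. We use them to couple two copies of the system while the network is unable to tell the copies apart. The passage from nearby to distant initial states borrows an argument from the solution of the road colouring problem \cite{CKK,Tr}.

\section{Dynamical Systems}

Let $\X$ be a connected smooth submanifold of $\R^d$, without boundary and closed as a subset. The main case is $\X=\R^d$. Fix any norms on $\R^d$ and $\R^m$, fix $p\in[1,\infty)$, and write $\|\cdot\|_p:=\E[\|\cdot\|^p]^{1/p}$. For continuous $f:\X\times\R^m\to\X$ consider
\begin{equation}
X_t\,=\,f(X_{t-1},U_t),\qquad t\geq1 .
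\end{equation}
We write $X^x_t$ if $X_0=x$. A \emph{word} is a finite input sequence $\bu\in\R^{mn}$, and $f^n(x,\bu)$ is the state to which it sends $x$. Derivatives are denoted by $\partial$, covectors are rows, and $\perp$ denotes the annihilator. We assume throughout:
\begin{itemize}
\item[(A1)] The $U_t$ are independent, with a common density that is continuous and everywhere positive. The state $X_0$ is independent of them. Both $X_0$ and $U_1$ have finite $p$-th moments.
\item[(A2)] $\|f(x,u)\|\leq\alpha\|x\|+C(1+\|u\|)$ for some $\alpha\in(0,1)$ and $C>0$.
\item[(A3)] For some $\ell\geq1$ the laws of $X_\ell^x$, $x\in\X$, are mutually absolutely continuous.
\end{itemize}
Condition (A2) limits only the growth of $f$, and allows any amount of local expansion. Condition (A3) will be automatic in both theorems.

\begin{lemma}\label{ergodic}
There is a unique invariant law $\mu$. It is equivalent to the laws in (A3), and the law of $X_t$ tends to $\mu$ in total variation. The variables $\|X_t\|^p$ are uniformly integrable. The stationary process $\{(\oX_t,U_t)\,|\,t\in\mathbb{Z}\}$ is mixing.
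\end{lemma}

\begin{proof}
By (A2), $\|X_t\|\leq\|X_0\|+C\sum_{j<t}\alpha^j(1+\|U_{t-j}\|)$. These bounds are stochastically dominated by one $p$-integrable variable. This gives uniform integrability and, since the chain is Feller, an invariant law. Doob's theorem \cite{KS} states that a chain with an invariant law and mutually equivalent $\ell$-step transition laws converges to that law in total variation from every start. The chain $(X_t,U_t)$ then converges likewise, which implies mixing.
\end{proof}

\subsection{Factors and Synchronisation}

A map between Euclidean spaces is \emph{piecewise affine} if it is continuous and agrees at each point with one of finitely many affine maps. A \emph{factor} is a smooth surjective submersion $\psi:\X\to\R^k$, $k\geq0$, such that
\begin{equation}
\psi(f(x,u))\,=\,\beta(\psi(x),u)
\end{equation}
with $\beta$ piecewise affine. Let $\cG_t$ be the $\sigma$-field generated by $\{(\psi(\oX_s),U_s)\,|\,s\leq t\}$, and set
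\begin{equation}
e_p(\psi)\,:=\,\inf\big\{\,\|\oX_0-Z\|_p \;\big|\; Z \text{ is $\R^d$-valued and $\cG_0$-measurable}\big\}.
\end{equation}
For the constant factor, $k=0$, we write $e_p$. This is the error of the best predictor of the state from the past inputs alone.

The system \emph{synchronises modulo $\psi$} if $X_t^x-X_t^{x'}\to0$ in probability whenever $\psi(x)=\psi(x')$. For the constant factor we just say that it \emph{synchronises}. Criteria for synchronisation are given in \cite{FGS,Newman}.

\begin{lemma}\label{sync}
We have $e_p(\psi)=0$ if and only if the system synchronises modulo $\psi$. If $\beta$ is affine, then $e_p(\psi)=e_p$.
\end{lemma}

\begin{proof}
The $\sigma$-fields generated by $\psi(\oX_{-t}),U_{-t+1},\ldots,U_0$ increase to $\cG_0$. So if $e_p(\psi)=0$, there are measurable $\varphi_t$ with $\oX_t-\varphi_t(\psi(\oX_0),U_1,\ldots,U_t)\to0$ in probability. This persists for any initial law that is absolutely continuous with respect to $\mu$. Applying it from time $\ell$ to $X^x$ and $X^{x'}$ gives synchronisation modulo $\psi$.

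Conversely, let $\varsigma$ be a Borel right inverse of $\psi$. Synchronisation modulo $\psi$ gives $\oX_t-f^t(\varsigma(\psi(\oX_0)),U_1,\ldots,U_t)\to0$ in probability. By stationarity, $\oX_0$ is a limit in probability of $\cG_0$-measurable variables, so $e_p(\psi)=0$.

Now let $\beta(y,u)=\mathbf{M}y+\mathbf{B}u+c$. With zero input every orbit eventually stays in one fixed compact set. Hence $\limsup_t\|\mathbf{M}^ty\|$ is bounded uniformly in $y\in\R^k$, which forces $\mathbf{M}^t\to0$. Thus $\psi(\oX_s)$ is almost surely a function of the inputs up to time $s$.
\end{proof}

\subsection{Systems with Additive Inputs}\label{additive}

We call the system \emph{additive} if $\X=\R^d$, $m=d$ and
\begin{equation}
f(x,u)\,=\,b(x)+u,
\end{equation}
where $b$ is continuous, and is $C^1$ on the complement $\cO$ of the zero set of some non-zero polynomial. This allows all $C^1$ maps, all piecewise affine maps, and their sums, subject to (A2). Condition (A3) holds with $\ell=1$.

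Let $\cA:=\{\partial b(x)\,|\,x\in\cO\}$. A subspace $V'$ is \emph{invariant} if $AV'\subseteq V'$ for all $A\in\cA$. This is equivalent to
\begin{equation}\label{invariant}
b(y+z)-b(y)\in V'\qquad\text{for all } y\in\R^d,\ z\in V',
\end{equation}
because $\cO$ is dense, and a line through a point of $\cO$ has only finitely many points outside $\cO$. Let $\cA^j$ be the set of products of $j$ elements of $\cA$, and define
\begin{equation}
E\,:=\,\{\xi \;|\; \xi\cA^j\text{ is a finite set for every } j\},\qquad V:=E^\perp .
\end{equation}
Then $E$ is a space of covectors with $E\cA\subseteq E$, so $V$ is invariant. Let the rows of $\mathbf{L}$ be a basis of $E$.

\begin{lemma}\label{largest}
We have $\mathbf{L}b(x)=\beta_0(\mathbf{L}x)$ with $\beta_0$ piecewise affine, so $\mathbf{L}$ is a factor. Every surjective linear map with this property has kernel containing $V$. If $b$ is $C^1$, then $\beta_0$ is affine.
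\end{lemma}

\begin{proof}
By \eqref{invariant}, $\mathbf{L}b$ is constant on the cosets of $V$. Its derivative is continuous and finite-valued on $\cO$, so $\mathbf{L}b$ is affine on each component of $\cO$. A semi-algebraic set has finitely many components \cite{BCR}, so $\mathbf{L}b$ is piecewise affine. A $C^1$ piecewise affine map is affine. If $\mathbf{L}'$ has the same property, there are finitely many matrices $\mathbf{M}_i$ with $\mathbf{L}'\partial b\in\{\mathbf{M}_i\mathbf{L}'\}$ on a dense subset of $\cO$, and hence on $\cO$. So the rows of $\mathbf{L}'$ lie in $E$.
\end{proof}

We call $\mathbf{L}$ the \emph{largest piecewise affine quotient} of the system.

\subsection{Example: Synchronisation without Contraction on Average}\label{tanh}

Let $d=1$ and $b(x)=\tanh(ax)$ with $a>0$. The dynamics preserve order, so for $x<x'$ Lemma \ref{ergodic} gives $\E|X_t^{x'}-X_t^x|=\E X_t^{x'}-\E X_t^x\to0$. The system synchronises for every $a$. On the other hand, each $X_s^x$ has a conditional density, given the past, of at least some $c>0$ on $[-1,1]$, with $c$ independent of $a$. Hence
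\[
\E\big[(\partial_xX^x_t)^2\big]\,\geq\, b'(x)^2\Big(c\int_{-1}^1b'(y)^2\,dy\Big)^{t-1}.
\]
For large $a$ this grows exponentially, and by Fatou's lemma the exponential $2$-contractivity of \cite{Bishop} fails.

\section{Recurrent Neural Network Architectures}

A \emph{network} is a recursion in a finite-dimensional Euclidean space,
\begin{equation}\label{network}
H_t\,=\,g(H_{t-1},U_t),\qquad \widehat X_t\,=\,\tau(H_t),
\end{equation}
with $g$ piecewise affine and $\tau$ affine. Every deep ReLU architecture of \cite[Section 3]{Bishop} has this form, whatever its feedback connections. Conversely, every such recursion is realised by one of those architectures; see Appendix \ref{upper}.

The initial state is part of the choice of network. We require only that $(X_0,H_0)$ be independent of $U_1,U_2,\ldots$. Thus $H_0$ may contain $X_0$, and any function of $X_0$, exactly. It may not anticipate the inputs.

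\subsection{Blind Directions}

The lower bound uses only the following property of $g$. Balls of words are open and Euclidean.

\begin{lemma}\label{blind}
Let the network state have dimension $N$. For each $n$ there are $c_n>0$ and a finite family $\cK_n$ of subspaces of $\R^{mn}$, of codimension at most $N$, with the following property. For every $h$, each ball of radius $r$ contains a ball of radius $c_nr$ on which $g^n(h,\cdot)$ is affine and the kernel of its linear part belongs to $\cK_n$.
\end{lemma}

\begin{proof}
The map $g^n$ is piecewise affine in $(h,\bu)$, with $J$ affine maps say. So $g^n(h,\cdot)$ selects among at most $J$ affine maps whose linear parts do not depend on $h$. Let $\cK_n$ consist of their kernels. Two distinct affine maps agree only within a hyperplane. Halving the radius at most $J^2$ times gives a ball that avoids all these hyperplanes. By continuity a single map is selected on it.
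\end{proof}

\section{Optimal Time-Uniform Trajectory Approximation}

We can now state the main theorem. The infima are over all networks \eqref{network}.

\begin{theorem}\label{main}
Consider an additive system satisfying (A1) and (A2), with largest piecewise affine quotient $\mathbf{L}$. Then
\begin{equation}\label{formula}
\inf\ \sup_{t\geq0}\,\big\|\widehat X_t-X_t\big\|_p\;=\;\inf\ \liminf_{t\to\infty}\,\big\|\widehat X_t-X_t\big\|_p\;=\;e_p(\mathbf{L}).
\end{equation}
In particular, time-uniform approximation to every accuracy is possible if and only if the system synchronises modulo $\mathbf{L}$.
\end{theorem}

With Lemmas \ref{sync} and \ref{largest} this has the following consequence.

\begin{corollary}\label{smooth}
Suppose that $b$ is $C^1$, or that $d=1$ and $b$ is not piecewise affine. Then the optimal error is $e_p$, and it is zero if and only if the system synchronises.
\end{corollary}

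Thus the system of Section \ref{tanh} can be approximated for every $a$. By contrast, if the smooth network $X_t=\mathbf{W}\tanh(X_{t-1})+U_t$ does not synchronise, then its long-run distance from every ReLU network is at least $e_p>0$.

\begin{proof}[Proof of Theorem \ref{main}]
Appendix \ref{upper} shows that the first infimum is at most $e_p(\psi)$ for every factor $\psi$. It remains to fix a network and bound its lower limit from below. Steps 1--4 apply to any system satisfying (A1)--(A3) and any factor $\psi$. Steps 5 and 6 treat additive systems with $\psi=\mathbf{L}$.

We apply Lemma \ref{blind} to $g$ and $\beta$ run side by side; $N$ and $\cK_n$ refer to this larger network. Let $P^n_{x,h}$ be the law of $(X_n,H_n)$ started from $(x,h)$. With total variation normalised to $[0,1]$, define
\begin{equation}
\cR:=\{(x,x')\,|\,\psi(x)=\psi(x')\},\qquad
\eta_n(x,x'):=\inf_h\big(1-\|P^n_{x,h}-P^n_{x',h}\|_{\mathrm{TV}}\big).
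\end{equation}
The overlap $\eta_n$ is non-decreasing in $n$. Our aim is to prove
\begin{equation}\label{forget}
\eta_n(x,x')\to1\qquad\text{for all }(x,x')\in\cR .
\end{equation}

\medskip\noindent\textbf{Step 1: From \eqref{forget} to the Lower Bound.}
Restarting at time $\ell$, we may assume that the law of $X_0$ is absolutely continuous with respect to $\mu$. Let $\varrho$ be the density of the law of $\psi(X_0)$ with respect to that of $\psi(\oX_0)$, evaluated at $\psi(\oX_0)$. Put $d\mathsf{Q}=\varrho\,d\mathsf{P}$. Using a uniform variable $\zeta$ independent of the stationary process, draw $\oH_0$ from the conditional law of $H_0$ given $\psi(X_0)$, evaluated at $\psi(\oX_0)$. Run the network from $\oH_0$.

Under $\mathsf{Q}$, the pair $(\psi(\oX_0),\oH_0)$ has the law of $(\psi(X_0),H_0)$. The future inputs keep their law and are independent of $(\oX_0,\oH_0)$. So the two initial conditions can be coupled with equal network states and with system states in the same fibre of $\psi$. By \eqref{forget} and dominated convergence, the total variation distance between the law of $(X_t,H_t)$ and the $\mathsf{Q}$-law of $(\oX_t,\oH_t)$ tends to zero.

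Let $c_R(x,y):=\min\{\|x-y\|^p,R\}$, let $\Pi_t$ be the conditional law of $\oX_t$ given $\cG_t$, and let $\Lambda^R_t:=\inf_y\int c_R(x,y)\,\Pi_t(dx)$. Both $\varrho$ and $\oH_t$ are measurable with respect to $\cG_t$ and $\zeta$. Therefore
\begin{equation}
\liminf_t\E\|X_t-\widehat X_t\|^p\,\geq\,\liminf_t\E\big[\varrho\,c_R(\oX_t,\tau(\oH_t))\big]\,\geq\,\lim_t\E[\varrho\,\Lambda_t^R]\,=\,\E[\Lambda_0^R],
\end{equation}
where the equality is mixing. As $R\to\infty$, we have $\Lambda_0^R\uparrow\Lambda_0^\infty$. Indeed, near-minimisers stay bounded because $\Lambda_0^\infty<\infty$, and Fatou's lemma applies along a convergent subsequence. Choosing $y$ measurably from a countable dense set gives $\E[\Lambda_0^\infty]\geq e_p(\psi)^p$, which is the lower bound.

\medskip\noindent\textbf{Step 2: Mergeable Pairs.}
Call a pair in $\cR$ \emph{mergeable} if some $\eta_n$ is bounded away from zero on a neighbourhood of it in $\cR$. These pairs form a symmetric, relatively open set $\cM$. For compact $\cC\subseteq\cM$ there are $n_\cC\geq1$ and $\delta_\cC>0$ with $\eta_{n_\cC}\geq\delta_\cC$ on $\cC$. The Markov property and convexity of total variation give the following rule.
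\begin{itemize}
\item[(M0)] Suppose $P^n_{x,h}$ and $P^n_{x',h}$ can be coupled so that, with probability at least $a$, the network states agree and the system states form a pair in $\cC$. Then $1-\|P^t_{x,h}-P^t_{x',h}\|_{\mathrm{TV}}\geq a\delta_\cC$ for all $t\geq n+n_\cC$.
\end{itemize}

We claim that $\cM=\cR$ implies \eqref{forget}. The argument is that of \cite{HM}, applied within the fibres. By (A2) there is $c_0>0$ with $\E\|X_n^x\|\leq\alpha\|x\|+c_0$ for all $n\geq1$. Write $S=\|x\|+\|x'\|$ and let $\cC\subseteq\cR$ be given by $S\leq4c_0/(1-\alpha)$. Put
\[
n=n_\cC,\qquad \theta=\delta_\cC/(4c_0),\qquad \rho(x,x')=\mathbf{1}_{x\neq x'}\,(1+\theta S).
\]
For $(x,x')\in\cR$ we couple $P^n_{x,h}$ and $P^n_{x',h}$ so that $(\psi(X_n),H_n)$ is the same in both copies. Outside $\cC$, common inputs do this, and the expectation of $\rho$ is at most $1+\theta(1+\alpha)S/2$. On $\cC$, the two laws have a common part of mass at least $\delta_\cC$. The remainders have the same $(\psi(X_n),H_n)$-marginal, so they can be coupled over it. The expectation of $\rho$ is then at most $1-\delta_\cC/2+\alpha\theta S$.

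Both bounds are at most $\gamma(1+\theta S)$ for a constant $\gamma<1$. Suppose a bounded measurable $\varphi$ satisfies $|\varphi(x,h)-\varphi(x',h)|\leq\rho(x,x')$ on $\cR$ for all $h$. Then $\int\varphi\,dP^n_{x,h}$ satisfies the same bound with $\gamma\rho$. Iterating from indicator functions gives $1-\eta_{jn}\leq\gamma^j\rho$, and the claim follows.

\medskip\noindent\textbf{Step 3: Merging Nearby States.}
Suppose $f^n$ is $C^1$ on a neighbourhood of $(x^*,\bu^*)$ and that there, for every $K\in\cK_n$,
\begin{equation}\label{local}
\partial_\bu f^n(K)\ \text{ has constant dimension and contains }\ \partial_xf^n(\ker\partial\psi).
\end{equation}
We show that $(x^*,x^*)\in\cM$. Deriving a coupling from controllability is standard, see e.g.\ \cite{Sh}; here the control must also be invisible to the network.

Use coordinates near $x^*$ in which $\psi$ is linear, and let $z$ range over its kernel. Given $K$, choose a subspace $K_0\subseteq K$ of the dimension in \eqref{local}, and a linear map $\mathbf{J}$ such that $\mathbf{J}\,\partial_\bu f^n$ restricted to $K_0$ is an isomorphism at $(x^*,\bu^*)$. Nearby, $\partial_\bu f^n(K)=\partial_\bu f^n(K_0)$, and $\mathbf{J}$ is injective on this space. The implicit function theorem gives a $C^1$ map $\kappa(x,z,\bu)\in K_0$, vanishing at $z=0$, such that $\mathbf{J}f^n(x+z,\bu+\kappa)$ does not depend on $z$. By \eqref{local}, the $z$-derivative of $f^n(x+z,\bu+\kappa)$ takes values in $\partial_\bu f^n(K)$. It is annihilated by $\mathbf{J}$, so it vanishes. Hence
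\begin{equation}\label{cancel}
f^n\big(x+z,\,\bu+\kappa(x,z,\bu)\big)\,=\,f^n(x,\bu).
\end{equation}

Fix a small ball $B$ around $\bu^*$ that serves every $K$. As $z\to0$, both $\kappa$ and $\partial_\bu\kappa$ tend to zero, uniformly for $\bu\in B$ and $x$ near $x^*$. Given $(h,\psi(x))$, Lemma \ref{blind} supplies a subspace $K$ and a ball $B'\subseteq B$ of fixed radius. Let $B''$ be the concentric ball of half that radius. For all $z$ smaller than a threshold independent of $h$ and $x$, the map $\bu\mapsto\bu+\kappa$ sends $B''$ injectively into $B'$, with Jacobian determinant at least $1/2$. It leaves $g^n(h,\cdot)$ unchanged. Let $q>0$ be a lower bound on $B$ for the density of the input word. By \eqref{cancel}, both $P^n_{x,h}$ and $P^n_{x+z,h}$ dominate the image of $(q/2)\,\mathrm{Leb}|_{B''}$ under $(f^n(x,\cdot),g^n(h,\cdot))$. So $(x^*,x^*)\in\cM$.

\medskip\noindent\textbf{Step 4: Stable Pairs.}
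Write $x\sim x'$, and call the pair \emph{stable}, if every word, including the empty one, sends $(x,x')$ into $\cM$. This adapts a notion for finite automata from \cite{CKK}. We need three rules.
\begin{itemize}
\item[(M1)] If some word sends $(x,x')\in\cR$ into $\cM$, then $(x,x')\in\cM$.
\item[(M2)] If $(x,x')\in\cM$ and $x'\sim x''$, then $(x,x'')\in\cM$.
\item[(M3)] Let $(x,x')\in\cR\setminus\cM$. For each ball $B\subseteq\R^{mn}$ there are a ball $B'\subseteq B$ and $K\in\cK_n$ such that $(f^n(x,\bu),f^n(x',\bu'))\in\cR\setminus\cM$ whenever $\bu,\bu'\in B'$ and $\bu-\bu'\in K$.
\end{itemize}

Rule (M1) follows from (M0) with common inputs, since nearby words send nearby pairs into a compact subset of $\cM$.

For (M2), let $\eta_n\geq a>0$ near $(x,x')$, and take a compact set of words of probability at least $1-a/2$. Let $(y,y'')\in\cR$ be near $(x,x'')$. Since $\psi$ is open, its fibre contains a point $y'$ near $x'$. The chosen words send $(x',x'')$ into a compact subset of $\cM$. So they send $(y',y'')$ into a fixed, slightly larger, compact $\cC\subseteq\cM$. Drive $y'$ and $y''$ by common inputs, and couple $P^n_{y,h}$ maximally with $P^n_{y',h}$. Then (M0) applies to $(y,y'')$ with probability $a/2$, for every $h$.

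For (M3), there are pairs $(x_j,x_j')\to(x,x')$ in $\cR$ and states $h_j$ with
\begin{equation}\label{witness}
\|P^j_{x_j,h_j}-P^j_{x'_j,h_j}\|_{\mathrm{TV}}\to1 .
\end{equation}
Apply Lemma \ref{blind} in $B$ at $(h_j,\psi(x_j))$. Along a subsequence the subspace is a fixed $K$, and the balls contain a fixed ball $B'$. Let $\bu,\bu'\in B'$ with $\bu-\bu'\in K$. For small $\mathbf{v}$, the words $\bu+\mathbf{v}$ and $\bu'+\mathbf{v}$ lead from $(h_j,\psi(x_j))$ to the same network and factor states. In particular $(f^n(x_j,\bu+\mathbf{v}),f^n(x'_j,\bu'+\mathbf{v}))\in\cR$, and so the limit pair $(f^n(x,\bu),f^n(x',\bu'))$ is in $\cR$. Suppose it is in $\cM$. Then for large $j$ and small $\mathbf{v}$ the former pairs lie in one compact subset of $\cM$. Two copies of the input word can be coupled to take the form $(\bu+\mathbf{v},\bu'+\mathbf{v})$ with a fixed positive probability. Now (M0) contradicts \eqref{witness}.

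\emph{Assume now that $\cM$ contains the diagonal.} By (M2), stability is an equivalence relation. Its classes are closed. Indeed, let $x\sim x_j\to x'$. After any word, the images of $x_j$ and $x'$ are mergeable for large $j$, and (M2) applies. We claim:
\begin{itemize}
\item[(M4)] If $\cM\neq\cR$, there are $x^\circ\in\X$, an integer $N'$, and for each $n$ a finite family $\cK_n'$ of subspaces of codimension at most $N'$, as follows. Each ball in $\R^{mn}$ contains a ball $B'$ such that, for some $K\in\cK'_n$,
\[
f^n(x^\circ,\bu)\sim f^n(x^\circ,\bu')\qquad\text{whenever }\bu,\bu'\in B',\ \bu-\bu'\in K.
\]
\end{itemize}
We use the exchange argument for maximal cliques in \cite{Tr}. A \emph{clique} is a finite subset of one fibre in which no two distinct points are mergeable. By (M1), words send cliques injectively to cliques. Zero inputs bring every clique into one fixed compact set. In that set, pairs in $\cR\setminus\cM$ are bounded away from the diagonal. So there is a clique $\{y_1,\ldots,y_r\}$ of largest size, and $r\geq2$.

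Put $x^\circ=y_1$. Apply (M3) in turn to $(y_1,y_2),\ldots,(y_1,y_r)$, shrinking the ball each time, and intersect the $r-1$ subspaces. This defines $B'$, $K$, $\cK'_n$ and $N'=(r-1)N$. The points $f^n(y_j,\bu)$, $j\geq2$, form a clique of size $r$ together with either $f^n(y_1,\bu)$ or $f^n(y_1,\bu')$. If some word made these last two points non-mergeable, it would produce a clique of size $r+1$. This proves (M4).

\medskip\noindent\textbf{Step 5: The Diagonal is Mergeable.}
From now on the system is additive and $\psi=\mathbf{L}$. Give $\cA$ the Zariski topology induced from $\R^{d\times d}$. It has finitely many irreducible components $\cA_i$, which are relatively closed, and products of components are irreducible.

For a non-empty pattern $\omega=(i_1,\ldots,i_j)$, let $S_\omega$ be the space of covectors $\xi$ for which each set $\xi\cA_{i_1}\cdots\cA_{i_r}$, $r\leq j$, is a single covector. Fix $\omega$ with $\dim S_\omega$ least. Extending $\omega$ can only shrink $S_\omega$, so it leaves $S_\omega$ unchanged. Since there are finitely many extensions of each length,
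\begin{equation}\label{pattern}
\xi\in S_\omega\quad\Longrightarrow\quad \xi\cA_{i_1}\cdots\cA_{i_j}\subseteq E .
\end{equation}

Let $n=(N+1)j+1$. Let $\mathcal{T}$ be the set of tuples $(A_{n-1},\ldots,A_1)$ whose entries lie, in this order, in the components given by $N+1$ repetitions of $\omega$. For $K\in\cK_n$ and $1\leq s\leq n$ define
\begin{equation}
W_s\,:=\,\big\{(w_1,\ldots,w_n)\in K^\perp \;\big|\; w_r=w_{r+1}A_r\ \text{ for } s\leq r<n\big\}.
\end{equation}
Each $\dim W_s$ attains its minimum over $\mathcal{T}$ on a non-empty Zariski open subset. By irreducibility we can choose one tuple that attains all these minima, for all $K$, and in which each $A_s$ belongs to only one component.

Fix $K$. Since $\dim W_n\leq N$, at most $N$ of the inclusions $W_s\subseteq W_{s+1}$ are strict. So in one repetition of $\omega$, every index $s$ has $W_s=W_{s+1}$. For such an $s$, replace $A_s$ by any $A'$ in its component. This does not change $W_{s+1}$ and cannot lower $\dim W_s$, so equality persists. Thus every $w\in W_1$ satisfies $w_{s+1}A'=w_s$ for all such $A'$. The entry of $w$ at the start of this repetition is therefore in $S_\omega$. By \eqref{pattern} the entry at its end is in $E$. Since $E\cA\subseteq E$, we conclude that
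\begin{equation}\label{inE}
w_1\in E\qquad\text{for all } w\in W_1 .
\end{equation}

Take $x^*\in\cO$ and put $A_0=\partial b(x^*)$. Let $\bu^*$ steer $x^*$ through points $x_1,\ldots,x_{n-1}\in\cO$ with $\partial b(x_s)=A_s$. The derivative of $f^n$ in $u_s$ is $A_{n-1}\cdots A_s$, the identity when $s=n$. So $\xi$ annihilates $\partial_\bu f^n(K)$ exactly when $w=(\xi A_{n-1}\cdots A_s)_{s\leq n}$ belongs to $W_1$. It follows that $\dim\partial_\bu f^n(K)=d-\dim W_1$. By \eqref{inE}, any such $\xi$ has $\xi\,\partial_xf^n=w_1A_0\in E$, so it annihilates $\partial_xf^n(V)$.

For $(x,\bu)$ near $(x^*,\bu^*)$, the Jacobians along the path still avoid the other components, and still attain the minima. Hence \eqref{local} holds, and $(x^*,x^*)\in\cM$. Every point can be steered to $x^*$, so (M1) gives the whole diagonal.

\medskip\noindent\textbf{Step 6: Every Pair in $\cR$ is Mergeable.}
Suppose $\cM\neq\cR$. Define
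\[
G\,:=\,\{z\in V\;|\; y\sim y+z\text{ for all } y\in\R^d\}.
\]
Stability is an equivalence relation with closed classes, so $G$ is a closed subgroup of $V$. Its identity component $V_0$ is therefore a linear subspace, and $V_0\neq V$. Applying one arbitrary input shows that
\begin{equation}\label{group}
x\sim x'\quad\Longrightarrow\quad b(x')-b(x)\in G .
\end{equation}
For $z\in V_0$, the path $s\mapsto b(y+sz)-b(y)$ starts at zero and stays in $G$. So $V_0$ is invariant. Choose a minimal invariant subspace $V_1$ with $V_0\subsetneq V_1\subseteq V$. We obtain a contradiction in each of two cases.

\emph{Case 1: $\cA$ induces finitely many maps on $V_1/V_0$.} Let $z\in V_1$ have least norm in its coset of $V_0$. Some ray $\{y+sz\,|\,s\geq0\}$ lies in $\cO$. Along it, $\partial b(\cdot)z$ modulo $V_0$ is continuous and finite-valued, hence constant. So $b(y+sz)\equiv b(y)+sz'$ modulo $V_0$, where $z'=b(y+z)-b(y)$. Letting $s\to\infty$ in (A2) gives $\mathrm{dist}(z',V_0)\leq\alpha\,\mathrm{dist}(z,V_0)$. By \eqref{invariant}, the same $y$ achieves this for every element of $z+V_0$.

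At each step the input can place the first point of a pair anywhere. So any pair with difference in $V_1$ can be steered to $(0,e+v)$, with $v\in V_0$ and with $e\in V_1$ as small as we like. For small $e$ we have $(0,e)\in\cM$ and $e\sim e+v$. By (M2) and (M1), the original pair is mergeable. As $V_1$ is invariant, all such pairs are stable. Thus $V_1\subseteq G$, contradicting $V_1\neq V_0$.

\emph{Case 2: $\cA$ induces infinitely many maps on $V_1/V_0$.} Take $B'$ and $K$ from (M4), and $\bu\in B'$. By \eqref{group} and continuity,
\[
b(f^n(x^\circ,\bu+\kappa))-b(f^n(x^\circ,\bu))\in V_0\qquad\text{for small }\kappa\in K .
\]
If the path $x_1,\ldots,x_n$ generated by $\bu$ lies in $\cO$, we may differentiate. With $A_s=\partial b(x_s)$ we obtain
\begin{equation}\label{rank}
(\xi A_n\cdots A_s)_{1\leq s\leq n}\in K^\perp\qquad\text{for all }\xi\in V_0^\perp .
\end{equation}
The map from words to paths is a homeomorphism. So the paths that satisfy \eqref{rank} for some $K\in\cK'_n$ are dense in $\cO^n$. They also form a relatively closed set, so every tuple of elements of $\cA$ satisfies \eqref{rank} for some $K$. By irreducibility, a single $K$ serves each product of components.

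Some component contains $A,A'$ with $(A-A')V_1\not\subseteq V_0$. Let $\xi\in V_0^\perp\setminus V_1^\perp$. Consider the $z\in V_1$ with $\xi Dz=0$ for every product $D$ of elements of $\cA$, including the empty product. They form an invariant subspace that contains $V_0$ and is not $V_1$, so it equals $V_0$. Hence $\xi D(A-A')\notin V_1^\perp$ for some $D$. One of $\xi DA$ and $\xi DA'$ again lies in $V_0^\perp\setminus V_1^\perp$, and we can repeat the argument with it.

In this way we build $A_n,\ldots,A_1$, for some $n$, with $N'+1$ marked positions. Exchanging $A$ and $A'$ at a marked position $s$ changes entry $s$ of the vector in \eqref{rank}, and changes no entry of larger index. It does not leave the product of components. The $N'+1$ resulting differences are linearly independent elements of one $K^\perp$. This is impossible, since $\dim K^\perp\leq N'$.

Hence $\cM=\cR$. Steps 2 and 1 give \eqref{formula}, and Lemma \ref{sync} gives the last assertion of the theorem.
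\end{proof}

\subsection{Example: A Scalar System that No Network Can Follow}\label{sine}

Let $X_t=a\sin X_{t-1}+U_t$ with standard Gaussian inputs. For two trajectories, let $Z_t$ be their difference and $\Theta_t$ their midpoint. Then
\[
Z_{t+1}/2\,=\,a\sin(Z_t/2)\cos\Theta_t .
\]
For $t\geq1$, given $U_1,\ldots,U_{t-1}$, the difference $Z_t$ is known and $\Theta_t$ is Gaussian with unit variance. So $\cos\Theta_t$ has a conditional density at most a constant times $(1-s^2)^{-1/2}$, which is in $L^{3/2}$. By H\"older's inequality, for $r\neq0$ the conditional expectation of $|\sin(r\cos\Theta_t)|^{-1/4}$ is at most
\[
c'\Big(\int_{-1}^1|\sin rs|^{-3/4}\,ds\Big)^{1/3}\,\leq\, c\,(1+|r|^{-1/4}),
\]
with absolute constants $c',c$. Hence $v_t:=\E|\sin(Z_t/2)|^{-1/4}$ satisfies $v_{t+1}\leq c(1+a^{-1/4}v_t)$. For $a>c^4$, and initial points with $v_1<\infty$, the sequence is bounded, so $Z_t$ does not tend to zero in probability. By Corollary \ref{smooth}, every network has long-run error at least $e_p>0$, even when it is given $X_0$ and all inputs exactly.

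\subsection{Generalisations to Non-Additive Inputs}

The inputs need not be additive, and there may be fewer of them than state variables.

\begin{theorem}\label{analytic}
Assume (A1) and (A2). Let $\X$ and $f$ be real-analytic, with $\partial_xf$ invertible everywhere. Suppose there is $\ell$ such that $f^\ell(x,\cdot)$ maps onto $\X$ for every $x$. If $H^1(\X;\R)=0$, then
\begin{equation}
\inf\ \sup_{t\geq0}\,\big\|\widehat X_t-X_t\big\|_p\;=\;\inf\ \liminf_{t\to\infty}\,\big\|\widehat X_t-X_t\big\|_p\;=\;e_p .
\end{equation}
In particular, time-uniform approximation to every accuracy is possible if and only if the system synchronises.
\end{theorem}

The proof is in Appendix \ref{analyticproof}. The topological condition says that closed $1$-forms are exact. It holds for $\R^d$, for spheres of dimension at least two, and for $SO(3)$. Section \ref{rotations} shows that it cannot be dropped. An example with one input and two state variables is the autoregression $Y_t=a\sin Y_{t-1}+cY_{t-2}+U_t$ with $0<|c|<1$, for which (A2) holds in the norm $\max\{|x_1|,\sqrt{|c|}\,|x_2|\}$.

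\section{Discussion}

The optimal error can be found without training any network. Take the Euclidean norm, and drive two copies $X,X'$ by the same inputs from independent initial states of law $\mu$. Given $U_1,\ldots,U_t$, the states $X_t$ and $X'_t$ are independent and identically distributed. By stationarity and martingale convergence,
\begin{equation}
e_2^2\,=\,\tfrac12\lim_{t\to\infty}\E\|X_t-X_t'\|^2 .
\end{equation}
Comparing two such copies is the replica test used to measure the consistency of a reservoir \cite{Lym}. That it governs prediction from the inputs alone is immediate. Corollary \ref{smooth} and Theorem \ref{analytic} show that it also governs networks that know the initial state exactly.

These results also compare the two kinds of feedback discussed in \cite{Bishop}. For the smooth systems treated here, a feedforward map of a long input window comes arbitrarily close to the optimal long-run error. Recursion on the state may make a network smaller, but it cannot lower this limit. For additive systems, recursion can lower the limit only by running the quotient $\beta_0$ exactly.

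Step 1 does not use the form of $\tau$, so the lower bounds hold for any measurable, time-dependent readout. They do rely on Lemma \ref{blind} and on the input density. We prove nothing about networks with smooth activations or multiplicative gates, about finite input alphabets, or about general stationary inputs. Nor do we estimate how long a network of a given size can keep its error below the limit.

\section{Additional Illustrative Examples}

\subsection{A System with a Non-Trivial Quotient}

Let $b(x_1,x_2)=(\beta_0(x_1),\,a\sin(x_1+x_2))$ with $a>0$ and standard Gaussian inputs. Here $\beta_0$ is any piecewise affine map compatible with (A2). The largest piecewise affine quotient is $\mathbf{L}x=x_1$. For $a<1$ the fibres are contracted, so the system can be approximated uniformly in time, however unstable $\beta_0$ is. For large $a$, the calculation of Section \ref{sine} applies within a fibre, with $\Theta_t$ of variance two. The optimal error is then positive.

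\subsection{Composing Rotations in Space and in the Plane}\label{rotations}

Let $\X=SO(3)\subset\R^{3\times3}$ with the Frobenius norm. Let $X_t=\exp([U_t]_\times)X_{t-1}$, where $[u]_\times$ is the skew matrix of $u\in\R^3$. Theorem \ref{analytic} applies with $\ell=1$. The stationary state has Haar law and is independent of the past inputs, so $e_2=\sqrt3$. In the long run no network does better than the constant output zero, although every map of the system is an isometry.

Now let $\X$ be the unit circle and $X_t=e^{iU_t}X_{t-1}$. All hypotheses of Theorem \ref{analytic} hold except the topological one, and the system does not synchronise. It can nevertheless be approximated. Let $\gamma$ be the periodic arc-length parametrisation of a square of perimeter $2\pi$. For $|v|\leq c$ the map $(\gamma(\vartheta),v)\mapsto\gamma(\vartheta+v)$ is piecewise affine on a compact polyhedron, so it extends to a piecewise affine map on $\R^3$.

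Start at the point of the square corresponding to $X_0$, and keep a register $R_t$, with $R_0=0$, for the angle not yet applied. At time $t$, let $v_t$ be $R_{t-1}+U_t$ clipped to $[-c,c]$, move by $v_t$, and set $R_t=R_{t-1}+U_t-v_t$. Then $|R_t|\leq\max\{0,|R_{t-1}|+|U_t|-c\}$. So $R_t\neq0$ requires some backward average of $|U_t|,|U_{t-1}|,\ldots$ to exceed $c$. By the maximal ergodic inequality this has probability at most $\E|U_1|/c$. When $R_t=0$ the network holds the exact angle. A large $c$ and a bounded piecewise affine readout give any accuracy, uniformly in time.

\appendix

\section{Networks that Approach the Optimal Error}\label{upper}

Every piecewise affine map is computed exactly by a feedforward ReLU network \cite[Theorem 2.1]{ABMM}. To realise \eqref{network}, compute $g$ in this way, hold its positive and negative parts in the last hidden layer, and feed that layer back to the first. We also use that bounded piecewise affine maps are dense in $L^p$ of any Borel probability measure on a Euclidean space. This follows by interpolating compactly supported continuous functions.

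\begin{lemma}
Assume (A1)--(A3). For every factor $\psi$ and $\epsilon>0$ there is a network, with $H_0$ a function of $X_0$, such that $\sup_t\|\widehat X_t-X_t\|_p\leq e_p(\psi)+\epsilon$.
\end{lemma}

\begin{proof}
Let $Y_t=(\psi(X_s),U_s)_{t-n<s\leq t}$, and let $\overline{Y}_t$ be its stationary version. By martingale convergence and density, there are $n$ and a bounded piecewise affine $\varphi$ with $\|\oX_0-\varphi(\overline{Y}_0)\|_p<e_p(\psi)+\epsilon$. By Lemma \ref{ergodic}, the law of $(X_t,Y_t)$ converges in total variation and $\|X_t\|^p$ is uniformly integrable. So there is $T\geq n$ with $\|X_t-\varphi(Y_t)\|_p<e_p(\psi)+\epsilon$ for all $t\geq T$. Put $\varphi_T=\varphi$. For each $t<T$, choose a bounded piecewise affine $\varphi_t$ with $\|X_t-\varphi_t(X_0,U_1,\ldots,U_t)\|_p<\epsilon$.

The network stores $X_0$, a counter $\nu=\min\{t,T\}$, and the last $T$ values of $(\psi(X_s),U_s)$. The factor is updated exactly by $\beta$. Let $c$ bound all coordinates of all the $\varphi_j$, and let $\chi_j=\max\{0,1-|\nu-j|\}$. Add the state coordinates
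\[
\sum_{j=0}^T\max\big\{-c\chi_j,\ \min\{\varphi_j,\,c\chi_j\}\big\},
\]
computed componentwise, and use them as the output. This is piecewise affine in the stored values, and at time $t$ it equals $\varphi_{\min\{t,T\}}$.
\end{proof}

\section{Proof of Theorem \ref{analytic}}\label{analyticproof}

\textbf{The Affine Factor.}
Let $\mathcal{E}_j$ be the space of smooth $a:\X\to\R$ for which $\partial_\bu[a(f^j(x,\bu))]$ depends on neither $x$ nor $\bu$. Since $f$ is onto, $\mathcal{E}_{j+1}\subseteq\mathcal{E}_j$. For $j\geq\ell$ this constant covector determines $a$ up to an additive constant, so $\mathcal{E}_j$ is finite-dimensional. Increase $\ell$ so that $\mathcal{E}_j=\mathcal{E}_\ell=:\mathcal{E}$ for all $j\geq\ell$, and write $F=f^\ell$. Each $F(x,\cdot)$ is still onto.

If $a\in\mathcal{E}$, then $a(f(x,u))=a(f(x,0))+wu$ for a constant covector $w$, and $a(f(\cdot,0))\in\mathcal{E}$. Let the coordinates of $\psi:\X\to\R^k$ be a basis of $\mathcal{E}$ modulo constants. Then $\psi(f(x,u))=\beta(\psi(x),u)$ with $\beta$ affine. The set $\psi(\X)$ is the image of the affine map $\psi(F(x,\cdot))$, and it lies in no hyperplane. So that affine map is onto, and $\psi$ is a surjective submersion. Thus $\psi$ is a factor.

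By Sard's theorem almost every point of $\X$ is a regular value of $F(x,\cdot)$, and every point is attained. By analyticity, $F(x,\cdot)$ is therefore a submersion on an open set of full measure. Hence the law of $X^x_\ell$ is equivalent to the volume on $\X$, and (A3) holds. By Lemma \ref{sync}, $e_p(\psi)=e_p$. By Appendix \ref{upper} and Steps 1 and 2, it suffices to prove $\cM=\cR$ for an arbitrary network.

\begin{lemma}\label{access}
Let $N\geq0$, $n=(3N+5)\ell$ and $x\in\X$, and let $K\subseteq\R^{mn}$ have codimension at most $N$. For $\bu$ in a dense open set, $\partial_\bu f^n(x,\bu)(K)$ contains $\ker\partial\psi$.
\end{lemma}

\begin{proof}
Put $J=3N+5$. Split $\bu$ into blocks $\bu_1,\ldots,\bu_J$ of length $\ell$, and set $x_0=x$ and $x_s=F(x_{s-1},\bu_s)$. On a dense open set, every $B_s:=\partial_\bu F(x_{s-1},\bu_s)$ is onto. There, let $W_s(\bu)$ consist of the $w\in K^\perp$ for which some covector $\xi$ at $x_J$ satisfies
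\[
w_r\,=\,\xi\,\partial x_J/\partial\bu_r\qquad\text{for all } r\geq s .
\]
These spaces increase with $s$, and $W_s$ depends only on $x_{s-1},\bu_s,\ldots,\bu_J$. Their dimensions are upper semicontinuous, so they are locally constant on a dense open set. Fix $\bu$ in that set. Since $\dim K^\perp\leq N$, we have $W_s=W_{s+3}$ for some $s\in\{2,5,\ldots,3N+2\}$.

Let $\xi$ annihilate $\partial_\bu f^n(K)$, and let $w=\xi\,\partial_\bu f^n\in W_1$. We can move $(x_{s-1},\bu_s,\bu_{s+1})$ freely in a small open set, using $\bu_{s-1}$ to move $x_{s-1}$ and $\bu_{s+2}$ to hold $x_{s+2}$ fixed. This changes neither $W_{s+3}$ nor $\dim W_s$, so the fixed vector $w$ stays in $W_s$. Thus $(w_s,w_{s+1})$ lies in the row space of
\[
\partial_{(\mathbf{v},\mathbf{v}')}\,F(F(z,\mathbf{v}),\mathbf{v}')
\]
for an open set of $(z,\mathbf{v},\mathbf{v}')$. On that set, appending this row gives rank at most $\dim\X$. By analyticity and connectedness the rank bound holds everywhere. So the row space inclusion holds wherever the displayed derivative is onto.

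For $y\in\X$, choose $\mathbf{v}'$ with $\partial_\bu F(y,\mathbf{v}')$ onto. Every $y$ has the form $F(z,\mathbf{v})$, so there is a unique covector $\lambda$ with $\lambda\,\partial_\bu F(y,\mathbf{v}')=w_{s+1}$. Put $\Omega(y):=\lambda\,\partial_xF(y,\mathbf{v}')$. The row space inclusion gives
\begin{equation}\label{form}
\Omega(y)\,\partial_\bu F(z,\mathbf{v})\,=\,w_s\qquad\text{whenever } y=F(z,\mathbf{v}).
\end{equation}
Fix $z$. At regular values $y$ of $F(z,\cdot)$, \eqref{form} shows that $\Omega(y)$ does not depend on $\mathbf{v}'$. These values are dense, so by continuity $\Omega$ is a well-defined smooth $1$-form on $\X$. Its pullback under $F(z,\cdot)$ is a constant form. Hence $d\Omega=0$ at regular values, and so everywhere. Since $H^1(\X;\R)=0$, we have $\Omega=da$, and \eqref{form} says that $a\in\mathcal{E}$.

As $B_s$ is onto, \eqref{form} gives $\xi\,\partial x_J/\partial x_s=da(x_s)$, which annihilates $\ker\partial\psi(x_s)$. The invertible map $\partial x_J/\partial x_s$ sends this kernel into, and hence onto, $\ker\partial\psi(x_J)$. So $\xi$ annihilates $\ker\partial\psi(x_J)$, as required.
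\end{proof}

\textbf{All Pairs in $\cR$ are Mergeable.}
Since $\beta$ is affine, we may take every $K\in\cK_n$ inside the kernel of $\partial_\bu\beta^n$. Then $\partial_\bu f^n(K)\subseteq\ker\partial\psi$ everywhere. For any $x^*$, Lemma \ref{access} gives $n$ and $\bu^*$ at which equality holds for all $K\in\cK_n$, and equality persists nearby. Also $\partial_xf^n$ maps $\ker\partial\psi$ into $\ker\partial\psi$. So \eqref{local} holds, and $\cM$ contains the diagonal.

Suppose $\cM\neq\cR$, and take $x^\circ$ and $N'$ from (M4). With $n=(3N'+5)\ell$, apply (M4) to a ball on which the conclusion of Lemma \ref{access} holds for all $K\in\cK'_n$. For the resulting $B'$ and $K$, and for $\bu\in B'$, the map $\kappa\mapsto f^n(x^\circ,\bu+\kappa)$ is a submersion from a neighbourhood of zero in $K$ into a fibre of $\psi$. Its values lie in one stability class. So some point $y$ is interior to its class, relative to its fibre. Any other point equals $F(y,\mathbf{v})$ for some $\mathbf{v}$. The map $F(\cdot,\mathbf{v})$ preserves stability and is a local diffeomorphism between fibres. Hence every class is open in its fibre, and any two points joined by a path within a fibre are stable.

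Finally, let $(x,x')\in\cR$ and join $x$ to $x'$ by a path $\gamma:[0,1]\to\X$. Choose a word $\mathbf{v}(s)$, depending affinely on $\psi(\gamma(s))$, such that $\psi(F(\gamma(s),\mathbf{v}(s)))=0$. Then $\mathbf{v}(0)=\mathbf{v}(1)$, and this word sends $x$ and $x'$ to the ends of a path within a fibre. By (M1), $(x,x')\in\cM$. This contradicts $\cM\neq\cR$ and completes the proof. \qed

\end{document}
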